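# Universal Linear Prediction in Noise: Exact Regret Quantiles for Gaussian Noise and Tail Bounds for Bounded Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An individual sequence bounded by $A_x$ is predicted from samples corrupted by i.i.d. additive noise. The squared error on the clean sequence is compared with that of the batch linear predictor of fixed order $p$. For Gaussian noise of variance $\sigma^2$, the smallest regret over $n$ samples that can be guaranteed with probability $1-\delta$ is shown to be
$$(1+o(1))\Big(\sqrt{(A_x^2+\sigma^2)\,p\ln n}+\sigma\sqrt{2\ln(1/\delta)}\Big)^2$$
whenever $\ln 2\le\ln(1/\delta)\le n^\gamma$ for a fixed $\gamma<1$. One explicit predictor attains this value at all these levels. It knows $n$, but not $A_x$, the noise law or $\delta$. Its guarantee extends to every sub-Gaussian noise, with the variance proxy in the second term. For symmetric bounded noise, its large-deviation exponent is optimal in the limit of large $A_x$.

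***Index Terms*—** Prediction, least squares, noise, minimax quantiles, large deviations

## 1. INTRODUCTION

Suppose that a deterministic sequence with $|x_t|\le A_x$ is to be predicted one sample at a time under squared error. With noise-free observations, a recursive least squares predictor comes within about $A_x^2p\ln n$ of the best linear predictor of order $p$ chosen in hindsight [2, 3, 4]. When only noisy samples are available and the loss is still measured on the clean sequence, this regret becomes a random variable.

Weissman and Merhav [5] studied noisy prediction of binary sequences. Zeitler and Singer [1] turned to real-valued sequences in bounded noise, applied the least squares predictor to the noisy data, and asked how likely a large regret is. Expected regret was bounded in [6], and in [7, 8] for the related filtering problem. In online learning, guarantees of order $p\ln n+\ln(1/\delta)$ come from combining second-order regret inequalities [9, 10] with martingale concentration [11, 12]. High-probability bounds for stochastic sequences are given in [13]. To our knowledge, none of this work determines how much regret must be accepted in noise at a given confidence.

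We answer that question to first order for Gaussian noise and $\ln(1/\delta)\le n^\gamma$. There is a cost $\rho=(A_x^2+\sigma^2)p\ln n$ of learning and a cost $2\sigma^2\ln(1/\delta)$ of confidence, and their *square roots* add. In particular, an asymptotic guarantee $a\rho+2b\sigma^2\ln(1/\delta)$, with constants $a,b>0$, is possible throughout this range if and only if $1/a+1/b\le1$. The answer is the same whether the batch predictor is fitted to the noisy data, as in [1], or to the clean sequence.

For bounded noise we prove upper and lower bounds of the same form. For symmetric bounded noise we also find the optimal large-deviation exponent as $A_x\to\infty$. Ordinary least squares is far from these limits, since its regret can fluctuate on the scale $\sqrt n$. Section 2.4 shows this, and also shows that the tail bound stated in [1] can fail for skewed noise.

Our predictor uses the surrogate losses and tilted weights of MetaGrad [10], with the look-ahead of [3, 4] to obtain the right constant. Its gain $k=2$ corresponds to the shifted loss of [12], and its robustness is in the spirit of $H^\infty$ adaptive filtering [14]. The main new step is the converse, in which the noise pulls each observation toward the predictor's own forecast. That proof also uses Rissanen's counting argument [15] and a standard induction for polymer models [16].

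## 2. THE TAIL OF THE REGRET UNDER NOISY OBSERVATIONS

The observations are $z_t=x_t+v_t$ for $1\le t\le n$, with $|x_t|\le A_x$. The $v_t$ are i.i.d. with mean zero and variance $\sigma^2>0$. They are sub-Gaussian with variance proxy $\tau^2$, meaning that $Ee^{\theta v_t}\le e^{\theta^2\tau^2/2}$ for all $\theta$. Every bounded zero-mean noise is sub-Gaussian. For Gaussian, uniform and symmetric two-point noise one may take $\tau=\sigma$.

A sequential predictor is a sequence of measurable functions $\hat x_t=\hat x_t(z^{t-1})$, with loss $\ell_n(x,\hat x)=\sum_t(x_t-\hat x_t)^2$. Put $u_t=(z_{t-1},\dots,z_{t-p})^T$, where $z_t=0$ for $t\le0$. We write $\ell_n(x,w)$ for the loss of the linear predictor $f_t=w^Tu_t$.

Fix $\lambda>0$, and let $\tilde w^*$ minimize $\ell_n(z,w)+\lambda\|w\|^2$. We consider two regrets:
$$\widetilde{\mathrm{Reg}}=\ell_n(x,\hat x)-\ell_n(x,\tilde w^*)-\lambda\|\tilde w^*\|^2,$$
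$$\mathrm{Reg}=\ell_n(x,\hat x)-\min_w\{\ell_n(x,w)+\lambda\|w\|^2\}.$$
The first is the regret of [1], and $\widetilde{\mathrm{Reg}}\le\mathrm{Reg}$. Our upper bounds concern $\mathrm{Reg}$ and our lower bounds concern $\widetilde{\mathrm{Reg}}$, so each applies to both.

Let $Q_n(\delta)$ be the infimum of those $r$ for which some predictor has $P\{\mathrm{Reg}>r\}\le\delta$ for every $x^n$. Define $\widetilde Q_n(\delta)\le Q_n(\delta)$ in the same way. Put $L=\ln(1/\delta)$. In Sections 2.1 and 2.2 we assume
$$\ln2\le L\le n^\gamma,\qquad 0<\gamma<1.\tag{1}$$
The quantities $p,\lambda,A_x,\gamma$ and the noise law are fixed as $n\to\infty$, and constants may depend on them. Norms and inner products of sequences are Euclidean.

### 2.1. Over-Relaxed Least Squares Prediction

The predictor runs least squares on pseudo-observations in which its own error is magnified by a gain $k>1$, and it mixes over several gains. Let
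$$R_t=\lambda I+\sum_{s\le t}u_su_s^T,\qquad h_t=u_t^TR_t^{-1}u_t .$$
Both are known before $z_t$ arrives. Since $1-h_t=\det R_{t-1}/\det R_t$, the leverages $h_t$ satisfy $\sum_{s\le t}h_s\le\ln\det(R_t/\lambda)$.

Set $\kappa=\lceil\ln\ln n\rceil$, $\eta=(\ln n)^{-1/2}$ and $T=(\ln n)^{1/20}$. The gains are $k_j=1+j/\kappa$ for $1\le j\le\kappa^2$, and we put $\mu_j=1-1/k_j$. Both $k_j$ and $1/\mu_j$ are at most $2\kappa$. Each gain has pseudo-observations $y_{j,t}$ and a score $G_j$, initially zero. At time $t$, compute
$$r_j=u_t^TR_t^{-1}\sum_{s<t}y_{j,s}u_s .$$

If $h_t>\eta$ or $\max_j|r_j|>T$, the round is *idle*. Then $\hat x_t=0$, all $y_{j,t}=0$, and the scores are unchanged. Otherwise the round is *active*, and
$$\hat x_t=\frac{\sum_je^{\eta G_j}k_jr_j}{\sum_je^{\eta G_j}k_j\,(1+(k_j-1)h_t)} .\tag{2}$$
Put $a_j=r_j-(1+(k_j-1)h_t)\hat x_t$. After observing $e_t=z_t-\hat x_t$, set
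$$y_{j,t}=\hat x_t+k_je_t$$
and add $\Delta_j=2k_je_ta_j-a_j^2$ to $G_j$.

A round takes $O(p^2+p\kappa^2)$ operations. With the single gain $k=1$ and no idle rounds, this would be the predictor of [1].

**Theorem 1.** *For sub-Gaussian noise there is a sequence $\epsilon_n\to0$ such that, for all large $n$, every $x^n$ and every $\delta$ satisfying (1), the predictor above has*
$$P\Big\{\mathrm{Reg}>(1+\epsilon_n)\Big(\sqrt{(A_x^2+\sigma^2)p\ln n}+\tau\sqrt{2L}\Big)^2\Big\}\le\delta .$$

Magnifying the errors multiplies the learning cost by $k$. In return it creates a negative quadratic term that absorbs the noise, as the next lemma shows. Let $\mathcal A$ be the set of active rounds, $N$ the number of idle rounds, and $N_j$ the number of rounds with $|r_j|>T$.

**Lemma 1.** *For every noise realization, every $j$ and every $w$, with $d_t=\hat x_t-w^Tu_t$,*
$$\ell_n(x,\hat x)-\ell_n(x,w)-\lambda\|w\|^2\le k_j\sum_{\mathcal A}h_tz_t^2+\sum_{\mathcal A}(2v_td_t-\mu_jd_t^2)+\frac{G_j-T^2N_j}{k_j}+\frac{A_x^2N}{\mu_j},$$
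*where $G_j$ is the final score.*

*Proof:* Drop the index $j$. Let $J_t=\min_w\{\lambda\|w\|^2+\sum_{s\le t}(y_s-w^Tu_s)^2\}$. The usual least squares recursion gives
$$J_t-J_{t-1}=(1-h_t)(y_t-r')^2,\qquad r'=r/(1-h_t).$$
In an active round,
$$y_t-\hat x_t-a=(1-h_t)(y_t-r')+h_tkz_t .$$
Convexity of the square therefore yields
$$(y_t-\hat x_t)^2=(y_t-\hat x_t-a)^2+\Delta\le J_t-J_{t-1}+k^2h_tz_t^2+\Delta .$$
In an idle round $y_t-\hat x_t=0$ and $J_t-J_{t-1}\ge r^2$. With $B_t=(y_t-\hat x_t)^2-(y_t-f_t)^2$, summation gives
$$\sum_tB_t\le\lambda\|w\|^2+k^2\sum_{\mathcal A}h_tz_t^2+G-T^2N_j .$$

In an active round, $(x_t-\hat x_t)^2-(x_t-f_t)^2$ equals $B_t/k+2v_td_t-\mu d_t^2$. In an idle round it equals $B_t/k-2x_td_t-\mu d_t^2$, which is at most $B_t/k+A_x^2/\mu$. Summing over $t$ proves the lemma. ∎

To prove Theorem 1, put $\rho=(A_x^2+\sigma^2)p\ln n$ and $M=L+\ln n$. Since $e^{-M}=\delta/n$, we may discard events of probability $O(e^{-M})$.

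*The regressors.* We may assume $\max_tz_t^2=O(M)$. For a given $t\ge M$, each entry of $R_t-\lambda I$ and of $\sum_{s\le t}x_su_s$ splits into $p$ sums of independent sub-exponential variables. Bernstein's inequality places it within $O(\sqrt{tM})$ of its mean. Moreover, $ER_t\succeq(t-p)\sigma^2I$.

Apply this at $t=\lceil M^2\rceil$, if that is at most $n$. All later leverages are $O(1/M)<\eta$, and the earlier ones sum to $O(\ln M)$. The number $N_0$ of rounds with $h_t>\eta$ is thus $O(\eta^{-1}\ln M)$. The determinant bound also gives $\sum_th_t\le p\ln n+O(\ln M)$.

Now apply it at $t=n$. The minimizer in $\mathrm{Reg}$ lies within $O(\sqrt{M/n})$ of a deterministic point, and the penalized loss has Hessian $O(n)$. Hence a deterministic grid $\mathcal W$, of mesh $n^{-1/2}$ and size $O(M^{p/2})$, contains a point whose penalized loss is within $O(1)$ of the minimum.

*The learning cost.* In an active round $h_t/\sqrt\eta\le\sqrt\eta$, so
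$$E\big[e^{h_tz_t^2/\sqrt\eta}\mid z^{t-1}\big]\le\exp\{(A_x^2+\sigma^2+C\sqrt\eta)\,h_t/\sqrt\eta\}.$$
Markov's inequality for the resulting supermartingale gives $\sum_{\mathcal A}h_tz_t^2\le\rho+O(M\sqrt\eta)$.

*The scores.* Let $\Phi_t=\sum_je^{\eta G_j}$ after round $t$, and let $\pi_j$ be the normalized weights before it. In an active round, (2) says that $\sum_j\pi_jk_ja_j=0$. Also $|\hat x_t|\le T$ and $|a_j|\le3T$ for large $n$.

We use $e^y\le y+e^{y^2}$, and $e^X-c\le e^{2X-c}$ for $X\ge0$ and $0\le c\le\frac12$. These give
$$\frac{\Phi_t}{\Phi_{t-1}}\le\sum_j\pi_j\big(e^{\eta^2\Delta_j^2}-\eta a_j^2\big)\le\sum_j\pi_j\,e^{2\eta^2\Delta_j^2-\eta a_j^2}.\tag{3}$$
Here $\Delta_j^2\le C\kappa^2a_j^2(v_t^2+T^2)$. Raise (3) to the power $\theta=\eta^{-3/2}$ and apply Jensen's inequality. Since $\sqrt\eta\,\kappa^2T^2\to0$, the conditional expectation of the result is at most
$$\sum_j\pi_j\exp\{(C'\sqrt\eta\,\kappa^2T^2-\eta^{-1/2})a_j^2\}\le1 .$$
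So $\Phi_t^\theta$ is a supermartingale, and we may assume that every $G_j\le(2\ln\kappa+M/\theta)/\eta=O(M\sqrt\eta)$.

*The noise term.* For fixed $j$ and $w$, the exponential of $\frac{\mu_j}{2\tau^2}\sum_{\mathcal A}(2v_td_t-\mu_jd_t^2)$ has mean at most one. By a union bound, with probability at least $1-\delta/2$,
$$\sum_{\mathcal A}(2v_td_t-\mu_jd_t^2)\le\frac{2\tau^2}{\mu_j}\big(L+\ln(2\kappa^2|\mathcal W|)\big)$$
for all $j$ and all $w\in\mathcal W$.

Lemma 1 now shows that, with probability at least $1-\delta$, for every $j$,
$$\mathrm{Reg}\le k_j\rho+\frac{2\tau^2L}{\mu_j}+o(M)+\frac{A_x^2N}{\mu_j}-\frac{T^2N_j}{k_j}.\tag{4}$$

Suppose that $\mathrm{Reg}>0$. First take the $j\ge1$ with the largest $N_j$, so that $N\le N_0+\kappa^2N_j$. The first three terms of (4) are $O(\kappa M)$, which forces $N_j=O(\kappa^2M/T^2)$. Hence $\kappa N=o(M)$.

With $V=\tau\sqrt{2L}$, (4) therefore gives
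$$\mathrm{Reg}\le\rho+V^2+\min_j\Big\{\frac j\kappa\rho+\frac\kappa jV^2\Big\}+o(M).$$
The choice $j=\min\{\kappa^2,\lceil\kappa V/\sqrt\rho\,\rceil\}$ bounds the minimum by $2V\sqrt\rho+O(M/\kappa)$. This proves Theorem 1. ∎

### 2.2. A Lower Bound for All Predictors

The next theorem applies even to predictors that know $n$, $\delta$, $A_x$ and the noise law.

**Theorem 2.** *Let $\delta=\delta_n$ satisfy (1).*

*(a) For Gaussian noise,*
$$\widetilde Q_n(\delta)\ge(1-o(1))\Big(\sqrt{(A_x^2+\sigma^2)p\ln n}+\sigma\sqrt{2L}\Big)^2.$$
*By Theorem 1, both $Q_n(\delta)$ and $\widetilde Q_n(\delta)$ are therefore asymptotic to this square.*

*(b) If $|v_t|\le A_v$ and $A_x\ge(p+1)A_v$, the same lower bound holds with $A_x-(p+1)A_v$ in place of $A_x$.*

*(c) If $|v_t|\le A_v$, $A_x\ge2A_v$ and $L/\ln n\to\infty$, then $\widetilde Q_n(\delta)\ge(1-o(1))\,2\sigma^2L$.*

When $\tau=\sigma$, as for uniform noise, (c) matches Theorem 1, and (b) matches it up to a factor that tends to one as $A_x/A_v\to\infty$.

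The idea is to let the noise move each observation a fraction $\mu$ of the way from the best prediction toward $\hat x_t$. This shrinks the evidence about $w$ by the factor $1-\mu$. The predictor must then accumulate squared error $D=\rho/(1-\mu)^2$ before it learns $w$. Such noise has probability about $e^{-\mu^2D/2\sigma^2}$. Setting this equal to $\delta$ gives $\sqrt D=\sqrt\rho+\sigma\sqrt{2L}$.

To carry this out, we need a bounded signal that is independent of the noise, yet is best predicted by a linear function of the *noisy* past.

*One sample.* Write the noise as a sum of $K$ i.i.d. zero-mean pieces, each bounded by $b$. For bounded noise take $K=1$ and $b=A_v$.

For Gaussian noise take $K=\lceil\ln^4n\rceil$ Gaussian pieces and $b=\sigma/\ln n$, and condition on all $nK$ pieces being at most $b$ in magnitude. This event has probability $1-o(1)$, so it suffices to treat the conditioned noise. Its variance, still written $\sigma^2$, tends to the original one, and its variance proxy stays bounded. Below, $\tilde O$ hides powers of $\ln n$.

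Let $\xi=(Y,V_1,\dots,V_{p+1})$ have independent components, where $Y=\pm(A_x-(p+1)b)$ with a fair sign and each $V_i$ is distributed as one piece. Let $V$ be the sum of $K$ further independent pieces. For $\mu\in[0,1]$ put
$$X=Y+\sum_iV_i,\qquad Z=X+V,\qquad s^2=EZ^2,\qquad H=\frac{(1-\mu)Z}{s^2}+\frac{\mu V}{\sigma^2}.$$
Then $|X|\le A_x$ and $s^2\ge(A_x-(p+1)b)^2+\sigma^2$.

For $i\in\{0,1\}$ and $0\le c\le p$, each monomial of $H^iZ^c$ involves at most $p+1$ pieces. Permuting the $K+p+1$ pieces changes neither $Z$ nor their joint law. We may therefore relabel each monomial to use only $V_1,\dots,V_{p+1}$. This gives polynomials $\Gamma_{ic}(\xi)=\tilde O(1)$ with $\Gamma_{00}=1$ and
$$E[\Gamma_{ic}(\xi)\mid Z]=Z^cE[H^i\mid Z].\tag{5}$$
In particular, $E\Gamma_{10}=0$ and $E[X\Gamma_{10}]=E[Z\Gamma_{10}]=E[ZH]=1$.

*The signal.* A *forest* on a set $S$ of times assigns to each $t\in S$ either no parent or a parent $t-j\in S$ with $1\le j\le p$. Such an edge has weight $w_j$. Let $i(t)\in\{0,1\}$ count the parents of $t$ and $c(t)\le p$ its children. Given numbers $\phi_t(i,c)$, define
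$$F(S)=\sum_{\text{forests}}\ \prod_{\text{edges}}w_j\ \prod_{t\in S}\phi_t(i(t),c(t)).$$

**Lemma 2.** *Suppose that $|\phi_t(i,c)|\le B$ with $B\ge1$, that $|\phi_t(0,0)-1|\le\frac14$, and that $64p^2B^2\|w\|_\infty\le1$. Then $F(S)>0$. If the factors at one time are replaced by numbers bounded by $\beta$, the resulting sum has magnitude at most $3\beta F(S)$.*

*Proof:* We show by induction on $|S|$ that $F(S)\ge\frac12F(S\setminus t)>0$ for every $t\in S$. Group the forests by the tree containing $t$. The one-point tree contributes at least $\frac34F(S\setminus t)$.

A tree with $r$ edges is determined by a walk of length $2r$ from $t$, so there are at most $(2p)^{2r}$ of them. Each has weight at most $B(B\|w\|_\infty)^r$ in magnitude. By induction, the sum over the remaining times is positive and at most $2^rF(S\setminus t)$. These trees contribute at most
$$B\sum_{r\ge1}(8p^2B\|w\|_\infty)^r\,F(S\setminus t)\le\tfrac14F(S\setminus t)$$
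in magnitude, which completes the induction. The same expansion bounds the modified sum by $\frac54\beta F(S\setminus t)\le3\beta F(S)$. ∎

Let $\|w\|_\infty\le\omega$, where $\omega$ is at most a fixed negative power of $n$. Let $F_t=F(\{1,\dots,t\})$ with $\phi_t(i,c)=\Gamma_{ic}(\xi_t)$. Separating the last time gives
$$F_t=F_{t-1}+\Gamma_{10}(\xi_t)\sum_jw_jF_{t-1}^{(j)},\tag{6}$$
where $F^{(j)}_{t-1}$ has the child count of $t-j$ raised by one, and is zero if $t-j<1$.

By Lemma 2 and $E\Gamma_{10}=0$, the $F_t$ are consistent probability densities relative to i.i.d. $\xi_t$. Under the law $P_w$, draw $\xi^n$ from $F_n$, set $x_t=X(\xi_t)$, and add independent noise. Since $P_w$ is a mixture over individual sequences, it suffices to bound the tail of the regret under some $P_w$.

*The tilted noise.* Let $m_t=\tilde O(\omega)$ be a function of $z^{t-1}$ and $w$. Define $P'_w$ by
$$\frac{dP'_w}{dP_w}=\Lambda=\prod_t\Big(1+\frac{m_tv_t}{\sigma^2}\Big).$$
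Let $P_0$ be the law of i.i.d. copies of $(\xi,V)$. Under $P_0$, different times are conditionally independent given the observations. The $P'_w$-density of $z^t$ relative to $P_0$ is therefore the forest sum $\bar F_t$ with
$$\phi_t(i,c)=E[\Gamma_{ic}(\xi)(1+m_tV/\sigma^2)\mid Z=z_t].$$
By (6), the conditional density of $(\xi_t,v_t)$ given $z^{t-1}$ is
$$(1+\tilde f_t\Gamma_{10}(\xi_t))(1+m_tv_t/\sigma^2),\qquad \tilde f_t=\sum_jw_j\bar F^{(j)}_{t-1}/\bar F_{t-1}.$$

By (5), $\phi_t(i,c+1)-z_t\phi_t(i,c)=\tilde O(|m_t|)$. The second part of Lemma 2 then gives, with $f_t=w^Tu_t$,
$$|\tilde f_t-f_t|\le\tilde O(\omega)\sum_{j=1}^p|m_{t-j}|.\tag{7}$$
The conditional mean of $z_t$ is $\tilde f_t+m_t$. With $g(z)=E[V\mid Z=z]/\sigma^2$, its conditional density relative to the law of $Z$ is
$$\psi_t(z)=1+(1-\mu)\tilde f_t\,z/s^2+(\mu\tilde f_t+m_t)g(z)+\tilde O(\omega|m_t|).\tag{8}$$

We will twice use the following fact. Suppose that a likelihood ratio is a product of conditional factors that tend uniformly to one, and that their conditional $\chi^2$-divergences always sum to at most $C_n=O(D)$. Then, for every $\epsilon>0$ there is $c>0$ such that, under the law in the numerator,
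$$\Pr\{\ln(\text{ratio})>C_n/2+\epsilon D\}\le e^{-cD}.\tag{9}$$
Indeed, a second-order expansion bounds the $\alpha$th moment of the ratio by $\exp\{(1+o(1))\alpha(1+\alpha)C_n/2\}$. Markov's inequality with a small fixed $\alpha$ gives (9).

**Lemma 3.** *Let $n_0=\lfloor n/\ln n\rfloor$, and let $D\to\infty$ with $D=O(n^\gamma)$. Suppose that $m_t=0$ for $t>n_0$ and that $\|m\|^2\le\mu^2D+1$ always. For every $\epsilon>0$ there is $c>0$ such that, outside an event of $P'_w$-probability $O(e^{-cD})$,*
$$\sum_{t\le n_0}u_tu_t^T=n_0(s^2I+o(1)),\qquad\ln\Lambda\le\frac{\mu^2D}{2\sigma^2}+\epsilon D,$$
$$\widetilde{\mathrm{Reg}}\ge(1-\epsilon)\|\hat x-f\|^2-\epsilon D.$$
*These bounds are uniform in $w$ and in the predictor.*

*Proof:* We have $\psi_t=1+\tilde O(\omega)$ and $z_t=\tilde O(1)$. Azuma's inequality gives the first claim, and its analogue at time $n$, with failure probability $\exp(-n^{1-o(1)})$. The second claim follows from (9).

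The sequence $z_t-\tilde f_t-m_t$ is a martingale difference for the observations. The sequence $v_t-m_t$ is one for the filtration generated by $\xi^n$ and the past noise. Both have bounded conditional variance proxies, since the conditional densities are at most $2$. Also $\|\tilde f-f\|=o(\sqrt D)$ by (7).

Fix $\epsilon'>0$ and any sequence $a_t=a_t(z^{t-1})$. The exponential supermartingale inequality gives, outside probability $O(e^{-cD})$,
$$|\langle z-f-m,a\rangle|+|\langle v-m,a\rangle|\le\epsilon'(\|a\|^2+D).\tag{10}$$
The right side then also bounds $|\langle x-f,a\rangle|$. Taking $a=\hat x-f$ yields
$$\ell_n(x,\hat x)-\ell_n(x,w)\ge(1-2\epsilon')\|\hat x-f\|^2-2\epsilon'D.$$

Next take $a_t$ to be $\sqrt{D/n}$ times a coordinate of $u_t$. The tilt stops at $n_0=o(n)$, so $\sum_tm_tu_t=o(\sqrt{nD})$. Hence both $\sum_t(z_t-f_t)u_t$ and $\sum_t(x_t-f_t)u_t$ are $O(\epsilon'\sqrt{nD})$.

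The normal equations give $\|\tilde w^*-w\|=O(\epsilon'\sqrt{D/n})$. Thus $\ell_n(x,\tilde w^*)-\ell_n(x,w)=O(\epsilon'^2D)$, while $\lambda\|\tilde w^*\|^2=o(1)$. A small $\epsilon'$ gives the third claim. ∎

By Lemma 3, if $P'_w\{\|\hat x-f\|^2\ge D\}\ge e^{-o(D)}$, then for large $n$
$$P_w\{\widetilde{\mathrm{Reg}}\ge(1-2\epsilon)D\}\ge\exp\Big\{-\frac{\mu^2D}{2\sigma^2}-2\epsilon D\Big\}.\tag{11}$$
It remains to choose $w$ and $m$. Passing to a subsequence, assume that $L/\ln n\to l\in[0,\infty]$.

*Case $l<\infty$.* Fix $\mu<1$ and a small $\epsilon>0$, and put
$$\omega=n^{-\epsilon},\qquad D=\frac{(1-4\epsilon)s^2p\ln n}{(1-\mu)^2}.$$
Let $\bar x_t$ be $\hat x_t$ clipped at magnitude $p\omega\|Z\|_\infty$, and let $d_t=\bar x_t-f_t$. Then $|d_t|\le|\hat x_t-f_t|$. Let $t^*$ be the first time at which $\sum d_t^2\ge D$, or $n_0$ if that comes earlier. Take $m_t=\mu d_t$ for $t\le t^*$ and $m_t=0$ afterwards.

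Define a law $\bar P$ on $z^{n_0}$ by the conditional densities $\bar\psi_t(z)=1+\bar x_tE[H\mid Z=z]$. It does not depend on $w$. For $t\le t^*$, (7) and (8) give
$$\psi_t(z)-\bar\psi_t(z)=-(1-\mu)d_t\,z/s^2+\tilde O(\omega)\sum_{j=0}^p|d_{t-j}|.$$
The conditional $\chi^2$-divergences up to $t^*$ therefore sum to at most $(1+o(1))(1-4\epsilon)p\ln n$. By (9), the likelihood ratio of $P'_w$ to $\bar P$ at time $t^*$ is at most $n^{(1-3\epsilon)p/2}$, with $P'_w$-probability $1-o(1)$.

Let $\mathcal E_w$ be the event that this bound holds, that $\sum_{t\le n_0}d_t^2<D$, and that $\sum_{t\le n_0}u_tu_t^T\succeq n_0s^2I/2$. Then
$$P'_w(\mathcal E_w)\le n^{(1-3\epsilon)p/2}\,\bar P(\mathcal E_w).$$

Let $w$ range over a grid of spacing $n^{-1/2}\ln^2n$ in $[-\omega,\omega]^p$. The events $\mathcal E_w$ are disjoint. Indeed, on $\mathcal E_w\cap\mathcal E_{w'}$ we would have $n_0s^2\|w-w'\|^2/2<4D$, which is impossible for $w\ne w'$.

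The grid has $n^{(1-2\epsilon)p/2-o(1)}$ points, so some $w$ has $P'_w(\mathcal E_w)\to0$. For this $w$,
$$P'_w\{\|\hat x-f\|^2\ge D\}\to1 .$$

If $l=0$, take $\mu=0$. Then $P'_w=P_w$, and Lemma 3 gives $\widetilde{\mathrm{Reg}}\ge(1-2\epsilon)D$ with probability tending to one.

If $l>0$, take any $\mu$ below $\sigma\sqrt{2l}/(s\sqrt p+\sigma\sqrt{2l})$, with $s$ and $\sigma$ at their limiting values. For small $\epsilon$, the right side of (11) exceeds $2\delta$. Letting $\epsilon\to0$ and then letting $\mu$ increase to its bound gives
$$\liminf\ \widetilde Q_n(\delta)/\ln n\ge(s\sqrt p+\sigma\sqrt{2l})^2 .$$

*Case $l=\infty$.* Take $\mu=1$ and $D=2\sigma^2L/(1+6\sigma^2\epsilon)$. Let $w=(\pm\omega,0,\dots,0)$, where $n_0s^2\omega^2=2D$. Let $t^*$ be the first time at which $\sum f_t^2\ge D$, or $n_0$ if that comes earlier. This time is the same for both signs. Take $m_t=-f_t$ up to $t^*$ and $m_t=0$ afterwards.

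Under $P_0$, the sum reaches $D$ by time $n_0$ with probability tending to one. When it does, the parallelogram law shows that $\sum_{t\le t^*}(\hat x_t-f_t)^2\ge D$ for at least one sign. Fix a sign for which this event has $P_0$-probability at least $1/3$.

By (7) and (8), $\psi_t=1+\tilde O(\omega^2)$ for $t\le t^*$. The relative entropy of $P_0$ with respect to $P'_w$, on the observations up to $t^*$, is thus $\tilde O(n\omega^4)=o(D)$. By data processing, the event has $P'_w$-probability at least $e^{-o(D)}$. So (11) applies, and its right side exceeds $2\delta$. Letting $\epsilon\to0$ gives $\widetilde Q_n(\delta)\ge(1-o(1))\,2\sigma^2L$.

The two cases prove (a) and (b). In the second case only the first lag is used, so each time has at most one child. Two pieces in $\xi$ then suffice in place of $p+1$, which proves (c). ∎

### 2.3. Large Deviations in Bounded Noise

We now consider regrets proportional to $n$, the scale studied in [1]. Let the noise be bounded, with $A_v=\operatorname{ess\,sup}|v_t|$, and let $I(m)=\sup_\theta\{\theta m-\ln Ee^{\theta v_t}\}$. Define
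$$E^*(\epsilon)=\sup_{\zeta\ge0}\ \inf_m\ \{I(m)+\zeta(\epsilon-m^2)\}.$$
Always $E^*(\epsilon)\ge\epsilon/2\tau^2$. For symmetric noise, $E^*$ is the lower convex envelope of $\epsilon\mapsto I(\sqrt\epsilon)$.

**Theorem 3.** *(a) For bounded noise and every $A_x$, $p$ and $\epsilon>0$, the predictor of Section 2.1 satisfies*
$$\limsup_n\frac1n\ln\sup_{x^n}P\{\mathrm{Reg}\ge\epsilon n\}\le-E^*(\epsilon).$$

*(b) Let the noise also be symmetric, and let $0<\epsilon<A_v^2$ and $\alpha>0$. If $A_x$ is sufficiently large, every sequence of predictors satisfies*
$$\liminf_n\frac1n\ln\sup_{x^n}P\{\widetilde{\mathrm{Reg}}\ge\epsilon n\}\ge-E^*(\epsilon)-\alpha .$$

Thus, for symmetric noise, $E^*$ is the best exponent that holds at all amplitudes. It does not depend on the order or on $\lambda$, and it is attained without knowledge of the noise.

*Proof of (a):* For bounded noise and large $n$, (3) shows that $\Phi_t$ never increases. Hence $G_j$, $N_0$ and $\sum_th_tz_t^2$ are at most powers of $\ln n$. Also $2v_td_t-\mu_jd_t^2\le A_v^2/\mu_j$. The argument after (4), with $n$ in place of $M$, shows that $\kappa N=o(n)$ whenever $\mathrm{Reg}>0$.

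The minimizer in $\mathrm{Reg}$ satisfies $\lambda\|w\|^2\le nA_x^2$. A deterministic grid of polynomial size therefore contains a point within $O(1)$ of the minimum. Apply Lemma 1 with the largest gain, for which $\mu\to1$. If $\mathrm{Reg}\ge\epsilon n$, some grid point has
$$\sum_{\mathcal A}(2v_td_t-\mu d_t^2)\ge\epsilon n-o(n).$$
For every $d$ and $\zeta\ge0$,
$$\ln Ee^{\zeta\mu(2v_td-\mu d^2)}=\sup_m\{2\zeta\mu dm-\zeta\mu^2d^2-I(m)\}\le\sup_m\{\zeta m^2-I(m)\}.$$
The right side is nonnegative, so it also covers idle rounds. Chernoff's bound, a union over the grid and optimization over $\zeta$ prove (a).

*Proof of (b):* By continuity of the convex envelope, there are $\beta>0$ and means $m_t\in[0,A_v)$, taking two fixed values for $t\le n_1=\lfloor(1-\beta)n\rfloor$, such that
$$\lim\frac1n\sum_{t\le n_1}m_t^2>\epsilon,\qquad\lim\frac1n\sum_{t\le n_1}I(m_t)<E^*(\epsilon)+\alpha .$$
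Set $m_{n_1+1}=0$ and $\omega=A_x^{-1/2}$. In this proof the constants in $O(\cdot)$ do not depend on $A_x$.

Take independent fair signs $S_t$ and independent variables $U_t^+,U_t^-$, each having the noise law exponentially tilted to mean $m_t$. For a sign $q$ and $t\le n_1$, put
$$x_t=S_tm_{t+1}/\omega+qS_{t-1}U_t^{q},\qquad v_t=-qS_{t-1}U_t^{-q}.$$
For large $A_x$ this respects the amplitude bound. The observations $z_t=x_t+v_t$ do not depend on $q$. For $t>n_1$, let $x_t=\pm A_x$ have conditional mean $q\omega x_{t-1}$, and leave the noise untilted.

Let $\bar x_t$ be the mean of $x_t$ given the entire past. It equals $qS_{t-1}m_t$ for $t\le n_1$. By the parallelogram law, there is a sign $q$ for which $\|\hat x-\bar x\|^2\ge\sum m_t^2$ with probability at least $1/2$. The martingale bound behind (10) then gives
$$\ell_n(x,\hat x)-\ell_n(x,\bar x)\ge\sum m_t^2-o(n)$$
with probability at least $1/2-o(1)$.

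It remains to control the batch predictor. Take $w=(q\omega,0,\dots,0)$, so that $\bar x_t=f_t+O(\omega)$ for $t\ge2$. The conditional mean of $z_t-f_t$ is $O(1)$ up to time $n_1$, when $u_t=O(\sqrt{A_x})$, and is $O(\omega)$ afterwards. With probability tending to one, we therefore have
$$\sum_t(z_t-f_t)u_t=O(n\sqrt{A_x}),\qquad R_n\succeq c\beta A_x^2nI,$$
where the second bound comes from the last $\beta n$ samples.

The normal equations give $\sum_t(\tilde w^{*T}u_t-\bar x_t)^2=O(n/(\beta A_x))$. The martingales $\sum_t(x_t-\bar x_t)u_t$ and $\sum_t(x_t-\bar x_t)\bar x_t$ are $o(n)$, and $\tilde w^*$ is bounded. So the penalized batch loss is at most $\ell_n(x,\bar x)+O(n/(\beta A_x))+o(n)$. For large $A_x$, it follows that $\widetilde{\mathrm{Reg}}\ge\epsilon n$ with probability at least $1/3$.

Given the signal and the signs, the noise samples are independent. By symmetry, each is an exponential tilt of the true law. Their log-likelihood ratio is $\sum I(m_t)+o(n)$ in probability. Changing back to the true noise law proves (b). ∎

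### 2.4. Comparison with Ordinary Least Squares

Consider the scalar predictor of [1] in bounded noise. For $k=1$ and no idle rounds, the calculation in Lemma 1 shows that its regret on the noisy sequence equals $\sum_th_t\big(z_t^2-\hat x_t^2/(1-h_t)\big)$. This is $O(\ln n)$ in magnitude, because $|\hat x_t|\le|z_{t-1}|$ and $h_t$ is bounded away from one. Hence
$$\widetilde{\mathrm{Reg}}=2\sum_tv_td_t+O(\ln n),\qquad d_t=\hat x_t-\tilde w^*z_{t-1}.\tag{12}$$

Let $x_t=A_x$ for $t\le n/2$ and $x_t=(-1)^tA_x$ afterwards. Then $\tilde w^*=O_P(n^{-1/2})$, while the sequential coefficient at time $\alpha n$ tends to
$$\frac{A_x^2}{A_x^2+\sigma^2}\min\Big\{1,\frac{1-\alpha}{\alpha}\Big\}.$$
By the martingale central limit theorem, $\widetilde{\mathrm{Reg}}/\sqrt n$ has a nondegenerate centered normal limit. For any fixed $\delta<1/2$, the $(1-\delta)$-quantile is thus of order $\sqrt n$, against $\ln n$ in Theorem 1.

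The same pattern shows that Theorem 1 of [1] needs a correction. That theorem bounds the probability of a regret above $\epsilon n+O(\ln n)$ by $\exp\{-n[\theta\epsilon/C-\ln Ee^{\theta v_t}]\}$ for $\theta>0$, where $C$ depends only on $A_x$, $A_v$ and $\lambda$.

Let $z^n$ be the pattern above with amplitude one, so that $\sum_t\max\{-d_t,0\}\ge cn$ for an absolute constant $c>0$. Let the noise have mean zero and take the values $-1$ and $\beta\in(0,1)$. Put $v_t=-1$ where $d_t<0$ and $v_t=\beta$ elsewhere, and let $x=z-v$, with $A_x=3$ and $A_v=2$.

This noise path has positive probability, and by (12) its regret is at least $2cn-O(\ln n)$. For $\epsilon=c$ and $\beta<c/C$, however, the stated bound tends to zero as $\theta\to\infty$. The gap in [1] is that $\sum v_td_t$ cannot be bounded by a multiple of $\sum v_t$. None of our results uses that step.

## 3. CONCLUSION

For Gaussian noise, fixed order and $\ln(1/\delta)\le n^\gamma$, we have determined the minimax quantiles of the regret to first order. A single over-relaxed least squares predictor attains them all, and giving the batch predictor the clean sequence does not change them. For symmetric bounded noise, the same predictor has the best large-deviation exponent that is valid at all amplitudes.

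For bounded noise at a fixed amplitude, our bounds leave a gap in the coefficient of $\ln n$, and also in the confidence term when $\tau>\sigma$. The exact large-deviation exponent at a fixed amplitude is not determined here.
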